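# When the Penalty-Free Neural Network Method Converges: A Classification of Quasilinear Second-Order Boundary-Value Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalty-free neural network method (PFNN) of Sheng and Yang solves $-\nabla\cdot(\rho(|\nabla u|)\nabla u)+h=0$ by fitting one network to the Dirichlet data in mean square and then minimizing the energy with a second network. We determine the laws $\rho$ for which success in both stages guarantees convergence. Under a non-oscillation condition, met by every exp-log formula, the guarantee holds if and only if either the flux $s\rho(s)$ is bounded or $\int^\infty (s\rho'/\rho)^2\,ds/s<\infty$. For every other law, both training errors can tend to zero while the output converges to the solution with any other prescribed Lipschitz data. The same criterion is necessary and sufficient for Fatou's theorem on the radial limits of bounded solutions.

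**Keywords:** Deep neural network; Penalty-free method; Boundary-value problem; Quasilinear equation; Fatou theorem

## 1. Introduction

Neural network solvers usually measure their boundary error in mean square. The error appears as a penalty in physics-informed networks [4] and in the Deep Ritz method [5]. Early penalty-free methods built the boundary data into the trial function by hand [2]. On complex geometries, Berg and Nyström [3] and Sheng and Yang [1] replaced that construction with a separate network fitted by least squares.

The PFNN method of [1] is designed for a whole class of equations, indexed by a diffusion law $\rho$. Its boundary network is frozen before the energy is minimized, so the energy cannot suppress an oscillatory boundary error. Whether the equation itself damps that error depends on $\rho$.

Only isolated cases are understood. For the Laplacian the error is damped [6]. For the $p$-Laplacian with $p\ne2$, Wolff [9] and Lewis [10] disproved Fatou's theorem, and boundary sets of measure zero can control a solution [11, 12]. For minimal surfaces, Fatou's theorem holds again [14].

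In this work we classify the laws. Subject to a non-oscillation condition, the mean-square boundary fit is reliable exactly when
$$\sup_s\, s\rho(s)<\infty\qquad\text{or}\qquad\int^\infty\Big(\frac{s\rho'(s)}{\rho(s)}\Big)^2\frac{ds}{s}<\infty .$$
In all other cases a small boundary loss places no restriction on which solution is obtained. For example, $\rho(s)=\exp(\log^\gamma s)$ is reliable for $0<\gamma<1/2$ and fails for $\gamma\ge1/2$.

Section 2 recalls the method, and Section 3 proves the classification. Section 4 compares it with earlier work. Section 5 gives examples, and Section 6 concludes.

## 2. The PFNN method

Consider the Dirichlet problem
$$-\nabla\cdot\big(\rho(|\nabla u|)\nabla u\big)+h(x,u)=0\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=\varphi\ \text{ on }\partial\Omega,\tag{1}$$
with $d\ge2$. Write $a(s)=s\rho(s)$ for the flux. The energy is
$$I[w]=\int_\Omega \big(P(|\nabla w|)+H(x,w)\big)dx,\qquad P(s)=\int_0^sa,\quad H(x,w)=\int_0^wh(x,\cdot).$$

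Let $\mathcal F$ be the set of networks of all widths, and let $\ell$ be a length factor vanishing on $\partial\Omega$. PFNN uses the trial function $g+\ell f$ with $g,f\in\mathcal F$. It first fits $g$ to $\varphi$ and then minimizes $I$ over $f$. We call $w_n=g_n+\ell f_n$ a *PFNN sequence for $\varphi$* if
$$\sup_n\|g_n\|_{L^\infty(\partial\Omega)}<\infty,\qquad\|g_n-\varphi\|_{L^2(\partial\Omega)}\to0,\qquad I[w_n]-\inf_{f\in\mathcal F}I[g_n+\ell f]\to0.\tag{2}$$

## 3. Theoretical analysis of the PFNN method

### 3.1. Assumptions and basic lemmas

Put $\varepsilon(s)=s\rho'(s)/\rho(s)$, and let $p(s)=2+\varepsilon(s)$ be the local exponent. We assume the following.

**(i)** $\Omega$ is a bounded Lipschitz domain whose boundary is smooth outside a closed set of surface measure zero. The function $\varphi$ is Lipschitz, and $h\in C(\overline\Omega\times\mathbb R)$ is nondecreasing in its last variable.

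**(ii)** $a$ is continuous and strictly increasing, $a(0)=0$, and $a$ is $C^1$ for $s\ge s_0$.

**(iii)** The functions $p(s)$, $(p(s)-1)\log^2s$ and $(p(s)-2)\log^2s$ are monotone for $s\ge s_0$.

**(iv)** $\mathcal F\subset C^1(\mathbb R^d)$ is dense in $C^1$ on compact sets. The function $\ell$ is Lipschitz on $\overline\Omega$, zero on $\partial\Omega$, and positive and $C^1$ in $\Omega$.

Condition (iii) holds if, for large $s$, $\rho$ is built from algebraic operations, $\exp$ and $\log$, since such functions are eventually monotone [15]. The density in (iv) holds for every bounded nonconstant $C^1$ activation [16]. We enlarge $s_0$ whenever convenient.

The laws fall into three classes:

- **(A)** $a$ is bounded;
- **(B)** $\int^\infty\varepsilon(s)^2\,ds/s<\infty$;
- **(C)** neither (A) nor (B) holds.

Call a positive function $\eta$ *slow* if
$$1\le\eta(s)/\eta(s')\le(\log s'/\log s)^2\qquad(s_0\le s\le s').\tag{3}$$
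If $p(s)\to j\in\{1,2\}$, then by (iii) the function $|p-j|$ is either $O(\log^{-2}s)$ or slow. Moreover $sa'/a=p-1$, which is positive for large $s$ by (ii) and (iii). Hence every law in (C) satisfies one of the following for large $s$, with some $\varepsilon_0>0$.

- **(C1)** $\varepsilon\ge\varepsilon_0$.
- **(C2)** $\varepsilon\le-\varepsilon_0$, and $q=p-1$ satisfies $q(s)\ge c\log^{-2}s$ and $q(\lambda s)/q(s)\to1$ locally uniformly in $\lambda>0$.
- **(C3)** $\varepsilon=\varsigma\eta$, where $\varsigma=\pm1$, $\eta$ is slow, $\eta\to0$ and $\int^\infty\eta^2\,ds/s=\infty$.

Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$, and let $\sigma$ be surface measure. Let $\Delta_\infty w$ be the second derivative of $w$ in the unit direction of $\nabla w$. Where $|\nabla w|>s_0$,
$$\mathcal Lw:=\nabla\cdot(\rho(|\nabla w|)\nabla w)=\rho(|\nabla w|)\big(\Delta w+\varepsilon(|\nabla w|)\Delta_\infty w\big).\tag{4}$$

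If $a$ is unbounded, $P$ is superlinear and strictly convex. The direct method then gives, for Lipschitz $g$, a unique minimizer $u[g]$ of $I$ in $W^{1,1}(\Omega)$ with trace $g$.

A function $w$ of finite energy on an open set $D$ is a *subminimizer* if no $w-z$ with $0\le z\in W_0^{1,1}(D)$ has smaller energy. A continuous function $V$ is a *$\Lambda$-barrier* if at each point it is touched from below by a $C^2$ function $w$ with $|\nabla w|>s_0$ and $\mathcal Lw>\Lambda$ at that point. We write $u_*(x)=\operatorname{ess\,liminf}_{x'\to x}u(x')$. This function is lower semicontinuous on $\overline\Omega$, and $u_*\le u$ a.e.

**Lemma 1.** Let $a$ be unbounded and $u=u[g]$.

(a) If $w$ is a subminimizer in $D\subset\Omega$ and $z=(w-u)_+1_E\in W_0^{1,1}(D)$ for a measurable set $E$, then $z=0$.

(b) For a smooth boundary point $x_0$ and any $r,\Lambda>0$, there is a $\Lambda$-barrier $\beta\in C^2(\overline\Omega)$ with $\beta\le0=\beta(x_0)$ and $\beta\le-\Lambda$ outside $B_r(x_0)$.

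(c) We have $\|u\|_\infty\le\|g\|_\infty+C$, and $u$ has essential limit $g(x_0)$ at each smooth boundary point. If $f\le g+c$ with $c\ge0$, then $u[f]\le u[g]+c$.

(d) If $V$ is a $\Lambda$-barrier in $D$ and $\Lambda\ge\max h(\cdot,\|u\|_\infty+1)$, then $u_*-V$ has no local minimum in $D$.

***Proof.*** (a) At almost every point, the pair $u+z,\ w-z$ has the same values and gradients as the pair $u,\ w$, possibly exchanged. The two pairs therefore have the same total energy. Hence $I[u+z]\le I[u]$, and uniqueness gives $z=0$.

(b) Take a closed ball $\overline B_R(x_1)$ meeting $\overline\Omega$ only at $x_0$, and put
$$\beta(x)=-\int_R^{|x-x_1|}a^{-1}(ks^{-d})\,ds.$$
Then $\mathcal L\beta=k|x-x_1|^{-d-1}$, and a large $k$ suffices.

(c) By convexity, Lipschitz weak subsolutions are subminimizers. Apply (a) to $\beta-\|g\|_\infty$ and to $\beta+g(x_0)-\tau$ for small $\tau>0$, and argue symmetrically from above. This gives the first two claims. The third follows because $u[f]-c$ is a subminimizer, by convexity of $H$.

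(d) Suppose there is a local minimum at $x_1$, and let $w$ be the touching function there. For small $r$, the function
$$w-w(x_1)+u_*(x_1)-|x-x_1|^4+r^4/2$$
is a subsolution in $B_r(x_1)$ and lies below $u$ near the sphere. By (a) it lies below $u$ in the ball, which is impossible at $x_1$. ∎

**Lemma 2.** Let $g\in\mathcal F$, and let $w\in g+W_0^{1,1}(\Omega)$ be bounded with $I[w]<\infty$. There are $f_j\in\mathcal F$ with $g+\ell f_j\to w$ in $L^1$ and $\limsup I[g+\ell f_j]\le I[w]$.

***Proof.*** We use a standard approximation (compare [17]). Extend $z=w-g$ by zero. Take a partition of unity $\chi_i$ on $\overline\Omega$ and mollifiers $k_{i,r}$ of radius $r$, shifted along interior cones so that
$$z_r=\sum_i\chi_i(k_{i,r}*z)\in C_c^\infty(\Omega).$$
Then $\nabla(g+z_r)=\sum_i\chi_i\,k_{i,r}*\nabla(g+z)+E_r$, where $E_r$ is uniformly bounded and tends to zero in measure. Convexity, Jensen's inequality and dominated convergence give, for $0<\tau<1$,
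$$\limsup_{r\to0}\int_\Omega P(|\nabla(g+(1-\tau)z_r)|)\le(1-\tau)\int_\Omega P(|\nabla w|)+\tau\int_\Omega P(|\nabla g|).$$
The terms containing $H$ converge by boundedness. Since $z_r/\ell\in C_c^1(\Omega)$, functions $\ell f$ approximate $(1-\tau)z_r$ in $W^{1,\infty}$. Now let $\tau\to0$. ∎

### 3.2. Laws of class (B)

Let $\omega^x$ be the harmonic measure of the Laplacian. In class (B), all bounded solutions are nearly harmonic near the boundary, however rapidly their data oscillate.

**Lemma 3.** Assume (B), and fix $L$. Then
$$u(x)-\int_{\partial\Omega}u\,d\omega^x\to0\qquad\text{as }\delta(x)\to0,$$
uniformly over all finite-energy weak solutions of the equation in (1) with $|u|\le L$.

***Proof.*** Here $p\to2$ and $\rho(s)=s^{o(1)}$. Also $|\varepsilon|\le\eta$ for a slow $\eta$ with $\int^\infty\eta^2\,ds/s<\infty$: take $\eta=|\varepsilon|$ or $\eta=C\log^{-2}s$. We use three known facts.

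- Harmonic measure is absolutely continuous with respect to $\sigma$ [18].
- If $G\in H_0^1(\Omega)$ has bounded Laplacian, then $G$ is Hölder continuous on $\overline\Omega$ and $G\in W_0^{1,q_0}$ for some $q_0>2$ (see [19]).
- For a flux with $1/2\le sa'/a\le2$ at large $s$, solutions with $|u|\le L$ satisfy $|u(x)-u(x')|\le C(|x-x'|/\delta(x))^\alpha$ for $|x-x'|\le\delta(x)/2$, with $\alpha>0$ [20, Section 1].

Fix $x_1\in\Omega$ and $0<\tau<1/8$. Let $B$ be the ball of radius $\tau\delta(x_1)$ about $x_1$, and write $(\cdot)_B$ for the mean over $B$. Let $G\in H_0^1$ solve $-\Delta G=1_B/|B|$. Harnack's inequality and interior estimates give $|\nabla G|\le C_\tau G/\delta$.

For $F(u)=\pm u+\tau u^2/2$, Green's identity reads
$$(F(u))_B-\int F(u)\,d\omega^{x_1}=\int_\Omega\nabla F(u)\cdot\nabla G.\tag{5}$$
It extends from smooth functions by the first two facts, since $u$ is bounded and $\nabla u\in L^r$ for every $r<2$.

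For a small fixed $\delta_0$, put $M=\eta(1/\delta)/\delta$ where $\delta\le\delta_0$, and continue $M$ as a constant. By (3), $|\nabla\log\rho(M)|\le CM$.

Test the equation with $F'(u)G/\rho(M)$. This is admissible by the second fact and Hardy's inequality, because $\rho(M)=\delta^{o(1)}$. With $s=|\nabla u|$ and $\varrho=\rho(s)/\rho(M)$, the right side of (5) is then at most $\int GQ$, where
$$Q=-\tau\varrho s^2+C_\tau\big(|1-\varrho|/\delta+M\varrho\big)s+C/\rho(M).$$

We claim that $Q\le C_\tau M^2$.

- If $\delta\ge\delta_0$, the first term dominates for large $s$, so $Q$ is bounded above.
- If $\delta<\delta_0$ and $s\le\delta^{-1/4}$, then $Q\le C_\tau\delta^{-3/2}\le C_\tau M^2$.
- If $\delta<\delta_0$ and $s>\delta^{-1/4}$, then (3) gives $|\varepsilon|\le16M\delta\le1/8$ between $s$ and $M$.

In the last case put $\lambda=s/M$ and $T=\max(\lambda,1/\lambda)$. Integration gives $T^{-1/8}\le\varrho\le T^{1/8}$ and $|1-\varrho|\le CM\delta\,T^{1/4}$. Therefore
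$$Q\le M^2\big(-\tau\lambda^2T^{-1/8}+C_\tau\lambda T^{1/4}+C\big)\le C_\tau' M^2,$$
which proves the claim.

Using both signs in (5), together with the Hölder estimate, we obtain
$$\Big|u(x_1)-\int u\,d\omega^{x_1}\Big|\le C\tau^\alpha+\tau L^2+C_\tau\int_\Omega M^2G.\tag{6}$$

To estimate the last integral, let $G_r\in H_0^1$ solve $-\Delta G_r=1_{\{\delta\le r\}}$. Its maximum is attained at a point with $\delta\le r$, and its zero extension has Laplacian at least $-1$. A fixed fraction of the ball of radius $2r$ about that point lies outside $\Omega$. The mean value inequality gives $\max G_r\le(1-c)\max G_r+Cr^2$, so $G_r\le Cr^2$.

Decomposing dyadically in $\delta$, we get
$$\int M^2G\le C(G_{\operatorname{diam}\Omega})_B+C\sum_{j\ge j_0}\eta(2^j)^2\,4^j(G_{2^{-j}})_B.$$
Each term tends to zero with $\delta(x_1)$, and the series is dominated by $C\sum\eta(2^j)^2<\infty$. Let $\delta(x_1)\to0$ and then $\tau\to0$ in (6). ∎

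### 3.3. Boundary layers for laws of class (C)

Each smooth boundary point has a neighborhood $O$, called a *patch*, with a smooth function $t$ satisfying
$$\nabla t\cdot\nabla\delta=0,\qquad|\nabla t|=1+O(\delta).\tag{7}$$
One can take for $t(x)$ the geodesic distance from the boundary point nearest to $x$ to a fixed nearby boundary point outside $\overline O$.

The next lemma constructs boundary oscillations of negative mean that do not lower the solution.

**Lemma 4.** Assume (C). There are uniformly bounded Lipschitz functions $\phi_n:\mathbb R\to\mathbb R$ converging weak-* to a negative constant, and numbers $0<r_n<R_n\to0$, with the following property. For each $m>0$ there are continuous functions $V_n$ on $\mathbb R\times[0,R_n]$, uniformly bounded above, such that
$$V_n(\cdot,0)\le m\phi_n,\qquad V_n(\cdot,r_n)\ge0\ge V_n(\cdot,R_n).\tag{8}$$
Moreover, for every patch $O$, every $\beta\in C^2(\overline\Omega)$ and every $\Lambda$, the function $\beta+V_n(t,\delta)$ is a $\Lambda$-barrier in $\Omega\cap O\cap\{\delta<R_n\}$ for large $n$.

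***Proof.*** We work in the half-plane of points $z=(t,y)=r(\sin\theta,\cos\theta)$. For $K=r^{-\alpha}\cos\vartheta$ with $\vartheta=\lambda\theta+\theta_0$, differentiation gives
$$\Delta K=(\alpha^2-\lambda^2)\frac K{r^2},\qquad\Delta_\infty K=\Big(\alpha(\alpha+1)+\frac{(\alpha^2-\lambda^2)\lambda^2\sin^2\vartheta}{\alpha^2\cos^2\vartheta+\lambda^2\sin^2\vartheta}\Big)\frac K{r^2}.$$
Thus, for $\alpha$ and $\lambda$ close to $1$, wherever $K>0$ we have
$$\Delta_\infty K\ge K/r^2,\qquad|\Delta K|\le\varepsilon_0K/(2r^2).\tag{9}$$

**Case (C1).** Take $K=r^{-\alpha}\cos\theta$ with $\alpha<1$ close to $1$. Put
$$W(t,y)=\max_{j\in\mathbb Z}K(t-j,y),\qquad c_0=\min W(\cdot,1)>0.$$
Choose $Y>1$ with $W(\cdot,Y)\le c_0$. Since $\int_0^1W(t,y)\,dt\le Cy^{1-\alpha}$, this integral is less than $c_0$ at some height $\bar y\in(0,1)$. Set
$$V_n=m\big(W(nt,\bar y+ny)-c_0\big),\quad\phi_n=\frac{V_n(\cdot,0)}m,\quad r_n=\frac{1-\bar y}n,\quad R_n=\frac{Y-\bar y}n.$$
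Then (8) holds, and $\phi_n$ has a negative weak-* limit.

The maximizing $j$ supplies a touching function $w$, and the argument of $K$ stays in a compact set where $K>0$. By (7) and (9), for large $n$,
$$|\nabla w|\asymp n,\qquad\Delta_\infty w>0,\qquad\Delta w+\varepsilon_0\Delta_\infty w\ge cn^2.$$
Hence $\mathcal Lw\ge cn\,a(|\nabla w|)\to\infty$.

**Case (C2).** For small $\tau>0$ take $K_\pm=r^{-1}\cos((1-\tau)\theta\pm\tau)$. These functions satisfy (9) and are comparable to $1/r$ in the closed half-plane. On $t\ge0$ the smaller one is $K_+$, and $\partial_tK_+<0$ there. The symmetric statement holds on $t\le0$.

Let $\Xi$ be smooth and zero on $(-\infty,3]$, with $\Xi'>0$ on $(3,\infty)$ and $\Xi'=1$ for large arguments. Define
$$b=\min_\pm\Xi(K_\pm)+y\qquad(|t|\le1/2,\ 0\le y\le2).$$
Since $b=y$ for $r\ge1/3$, we may extend $b$ with period $1$ in $t$. Derivatives of $b$ will mean those of a minimizing branch. Then $\nabla b$ never vanishes.

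By (9), there are $b_1,c_1>0$ such that, for all $\varepsilon\in[-1,-\varepsilon_0]$,
$$\Delta b+\varepsilon\Delta_\infty b\le-c_1|\nabla b|^2/b\qquad\text{where }b\ge b_1.$$
Where $b\le b_1$, the left side is at most $C_1|\nabla b|^2$, by compactness.

Choose a smooth $\gamma\le0$ on $[0,\infty)$ with $\gamma'<-C_1$ on $[0,b_1]$, with $\gamma'(b)<c_1/b$ for $b\ge b_1$, and with $\gamma=0$ beyond some $b_2$. This is possible because $\int^\infty db/b=\infty$. Since $b\asymp1/r$ near the origin, there is $\bar y\in(0,1)$ with $\int_0^1b(t,\bar y)\,dt>1+b_2$. For $\bar y\le y\le2$ we now have
$$\Delta b+\varepsilon\Delta_\infty b+\gamma'(b)|\nabla b|^2\le-c<0.\tag{10}$$

Define $\Theta_n$ by $\Theta_n(0)=0$ and $a(n\Theta_n')=a(mn)e^\gamma$. Then $0<\Theta_n'\le m$, with equality beyond $b_2$. Because $a$ is unbounded, $S:=n\Theta_n'\to\infty$ uniformly. Differentiation gives $q(S)\Theta_n''=\gamma'\Theta_n'$. Set
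$$V_n=\Theta_n(1)-\Theta_n\big(b(nt,\bar y+ny)\big),\qquad\phi_n=1+b_2-b(nt,\bar y),$$
with $r_n=(1-\bar y)/n$ and $R_n=(2-\bar y)/n$. The bounds $m(b-b_2)\le\Theta_n(b)\le mb$ give (8), and $V_n\le m$. The weak-* limit of $\phi_n$ is negative.

A minimizing branch supplies a touching function $w$ with $|\nabla w|\asymp S$. The term $\beta$ turns the gradient through an angle $\angle=O(1/S)$. With $\varepsilon=\varepsilon(|\nabla w|)$, the properties in (C2) give
$$1+\varepsilon\cos^2\angle=q(|\nabla w|)+O(S^{-2})=(1+o(1))q(S).$$
Using (7), we obtain
$$\Delta w+\varepsilon\Delta_\infty w=-nS\big(\Delta b+\varepsilon\Delta_\infty b+\gamma'(b)|\nabla b|^2+o(1)\big).$$
By (10), $\mathcal Lw\ge cn\,a(|\nabla w|)\to\infty$.

**Case (C3).** Here no single scale suffices. Roughly, an oscillation of amplitude $A_k$ at frequency $N^k$ shifts the effective boundary value by $A_k\eta(N^k)$ and costs $A_k^2$ in mean square. We therefore take $A_k$ proportional to $\eta(N^k)$ and superpose many scales.

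*Step 1: the profile and its corrector.* Let $\Phi=e^{-y}\cos t+\frac14e^{-2y}\cos2t$, which is harmonic. With $\zeta=e^{-y+it}$,
$$|\nabla\Phi|=|\zeta+\zeta^2/2|\ge\tfrac12e^{-y},\qquad\Delta_\infty\Phi=\operatorname{Re}\Big[\frac{1+\zeta}{1+\zeta/2}\big(\bar\zeta+\bar\zeta^2/2\big)\Big].$$
The mean of $\Delta_\infty\Phi$ in $t$ is $\frac12e^{-2y}-\frac18e^{-4y}$.

Put $\kappa=1/64$. Solve
$$\Delta\Psi=\kappa e^{-y/2}-\Delta_\infty\Phi\qquad(y\ge0)$$
by Fourier series in $t$, using the kernel $-e^{-|j||y-y'|}/(2|j|)$ for each mode $j\ne0$ and the decaying solution for the mean. Then $\Psi-4\kappa e^{-y/2}$ and all its derivatives are $O(e^{-3y/4})$. The mean of $\Psi(\cdot,0)$ is
$$4\kappa-\tfrac18+\tfrac1{128}=-\tfrac7{128}.$$

*Step 2: the series.* We will fix, in this order, a large $Y$, a large integer $N$ and a small $c_*>0$. With $\eta_k=\eta(N^k)$, define
$$v(z)=c_*\sum_{k\ge n}\eta_k(\varsigma\Phi+\eta_k\Psi)(N^kz),\qquad0<y\le9l_nN^{-n},$$
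where $l_n=\log(1/\eta_n)$. By (3), $\eta_k\ge ck^{-2}$, so $l_n=O(\log n)$. Below, $o(1)$ refers to $n\to\infty$ and is uniform in $z$.

Put
$$y_k=N^ky,\qquad\mu_k=\eta_k^2N^{2k}e^{-y_k/2},\qquad\mu=\sum_{k\ge n}\mu_k.$$
Then
$$\mu\ge y^{-2+o(1)},\qquad e^{v}=y^{o(1)},\qquad|D^jv|\le Cy^{-j}\ \ (j=1,2),\qquad|\nabla v|^2\le Cc_*^2\mu.\tag{11}$$
For the first bound, keep the term with $1/N<y_k\le1$, or the term $k=n$ if $y_n>1$. The second follows from $|v|\le C\eta_n\log(1/y)$, and the third from termwise differentiation. For the last, use $|\nabla v|\le Cc_*\sum\sqrt{\mu_k}\,e^{-y_k/4}$ and the geometric growth of $\eta_kN^k$.

*Step 3: the differential inequality.* Call $k\ge n$ *dominant* at $z$ if $3N^{-1}\log N<y_k<Y$. When $3\log N\ge Y$, there is at most one such index. For a dominant $k$, summing the other terms gives
$$\nabla v=c_*\eta_kN^k\big(\varsigma\nabla\Phi(N^kz)+O(N^{-1/2})+o(1)\big).\tag{12}$$
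If $N$ is large in terms of $Y$, it follows that $|\nabla v|=y^{-1+o(1)}$.

Let $\nu$ be a unit vector and $0\le\tilde\eta\le9\eta(1/y)$. If some index is dominant, assume also that $\nu=\nabla v/|\nabla v|$ and $\tilde\eta=(1+o(1))\eta(1/y)$. We claim that for large $n$,
$$\Delta v+\varsigma\tilde\eta\,v_{\nu\nu}\ge\tfrac12\kappa c_*\mu.\tag{13}$$
The left side equals $c_*\big((\kappa+o(1))\mu+\sum E_k\big)$, where
$$E_k=\eta_kN^{2k}\big(\tilde\eta\,\Phi_{\nu\nu}-\eta_k\Delta_\infty\Phi\big)(N^kz).$$
By (3), $\eta(1/y)\le(1+y_k)^2\eta_k$. Hence $|E_k|\le C(1+y_k)^2e^{-y_k/2}\mu_k$ with an absolute constant $C$. There are three possibilities.

- If $y_k\ge Y$, then $|E_k|\le\kappa\mu_k/8$, once $Y$ is large.
- If $y_{k+1}\le3\log N$, then $\mu_{k+1}\ge\frac12N^{1/2}\mu_k$. So $|E_k|\le\kappa\mu_{k+1}/8$, once $N$ is large.
- Otherwise $k$ is dominant. Then (12) gives $|E_k|\le C_Y(N^{-1/2}+o(1))\mu_k\le\kappa\mu_k/8$.

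Thus $\sum|E_k|\le\kappa\mu/4$, which proves (13).

*Step 4: removing small gradients.* The law is uncontrolled at small gradients, so we must avoid the critical points of $v$. For $y\le8l_nN^{-n}$, put
$$v^*(z)=\max_{|\xi|\le1}v(z+y^{3/2}\xi).$$
We show that every maximizing point $z'=z+y^{3/2}\xi$ satisfies
$$|\nabla v(z')|\ge y^{-1/2+o(1)}.\tag{14}$$
We may assume $|\nabla v(z')|\le y^{-2/3}$. By (11), $|\nabla v|\le2y^{-2/3}$ on the whole disc, so no index is dominant there. Then (13) with $\tilde\eta=0$ gives $\Delta v\ge\mu'$ on the disc, for a constant $\mu'=y^{-2+o(1)}$.

It follows that $z'$ lies on the circle, and that the subharmonic function $v-\mu'|\cdot-z|^2/4$ also has its maximum at $z'$. The outward derivative of $v$ at $z'$ is therefore at least $\mu'y^{3/2}/2$. This proves (14).

*Step 5: the top and bottom of the layer.* For $5l_n\le y_n\le9l_n$, we have $v=(4\kappa c_*+o(1))\eta_n^2e^{-y_n/2}$. Hence $c_n=\min v^*(\cdot,6l_nN^{-n})$ is positive, and $v^*(\cdot,8l_nN^{-n})\le c_n$.

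Now fix $n$ and let $y\to0$. By (C3),
$$\Sigma(y):=\sum_{k\ge n,\ y_k\le1}\eta_k^2\to\infty.$$
The mean of $v(\cdot,y)$ is $-\frac7{128}c_*\Sigma+O(1)$.

Its standard deviation is $O(\sqrt{1+\Sigma})$. Indeed, the $j$th Fourier coefficient of $(\varsigma\Phi+\eta_k\Psi)(\cdot,y_k)$ is $O(j^{-2}e^{-y_k/2})$. For fixed $j\ne0$ the frequencies $jN^k$ are distinct, so we may use orthogonality in $k$ and then sum over $j$.

Also $|v^*-v|\le Cy^{1/2}$. By Chebyshev's inequality there is $\bar y=\bar y(n)<l_nN^{-n}$ such that $v^*(\cdot,\bar y)\le-1$ outside a set of measure $1/n$ in $[0,2\pi]$. Set
$$V_n(t,y)=m\big(e^{-c_n}-e^{-v^*(t,\bar y+y)}\big),\qquad\phi_n=\max\big(V_n(\cdot,0)/m,\,-1\big),$$
with $r_n=6l_nN^{-n}-\bar y$ and $R_n=8l_nN^{-n}-\bar y$. Then (8) holds, $V_n\le m$, $|\phi_n|\le1$, and $\phi_n\to-1$ locally in measure.

*Step 6: the barrier property.* At a given point, freeze a maximizing $\xi$. Put $y=\bar y+\delta(x)$ and $Z(x)=(t,y)+y^{3/2}\xi$. The touching function is
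$$w=\beta+m\big(e^{-c_n}-e^{-v\circ Z}\big).$$
By (7), $DZ\,DZ^{\mathsf T}=\mathrm{Id}+O(y^{1/2})$ and $D^2Z=O(y^{-1/2})$. From (11) and (14) we get
$$|\nabla w|=y^{o(1)}|\nabla v|\ge y^{-1/2+o(1)},\qquad DZ\frac{\nabla w}{|\nabla w|}=\frac{\nabla v}{|\nabla v|}+O(y^{1/3}).$$
By (3) and (12), $\tilde\eta=\eta(|\nabla w|)$ is admissible in (13) at the point $Z(x)$. With $\varepsilon=\varsigma\tilde\eta$,
$$\Delta w+\varepsilon\Delta_\infty w=me^{-v}\big(\Delta v+\varepsilon\Delta_\infty v-(1+\varepsilon)|\nabla v|^2+O(y^{-5/3})\big).$$
The bracket is at least $(\kappa c_*/2-Cc_*^2-o(1))\mu$. For small $c_*$, the whole expression is therefore at least $y^{-2+o(1)}$. Since $\rho(|\nabla w|)\ge a(s_0)/|\nabla w|\ge y^{1+o(1)}$, we conclude that $\mathcal Lw\ge y^{-1+o(1)}\to\infty$. ∎

**Lemma 5.** Assume (C). Let $f$ and $m\ge0$ be Lipschitz on $\partial\Omega$, with $m$ compactly supported in a patch. For every $\tau>0$ and all large $n$,
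$$u[f+m\phi_n(t)]\ge u[f]-3\tau\qquad\text{a.e. on }\{\delta>r_n\}.$$

***Proof.*** The functions $u_n=u[f+m\phi_n(t)]_*$ are uniformly bounded. Let $\mathcal N_n$ be the set of points with $\delta\le r_n$ whose nearest boundary point lies in $\operatorname{supp}m$.

Fix $x_0\in\operatorname{supp}m$ and put $m_0=m(x_0)$. Choose a small ball $B$ about $x_0$, inside the patch, such that
$$f+m\phi_n\ge f(x_0)+m_0\phi_n-\tau\ \text{ on }\partial\Omega\cap\overline B,\qquad u[f]\le f(x_0)+\tau\ \text{ in }\Omega\cap B.$$
Take $\beta$ from Lemma 1(b) for this ball, with $\Lambda$ large, and put $U_n=u_n-f(x_0)+\tau-\beta$. If $m_0=0$, Lemma 1(d) gives $U_n\ge0$ in $\Omega\cap B$.

Suppose $m_0>0$. We may assume that $B$ is so small that $\Omega\cap B\cap\{\delta\le r_n\}\subset\mathcal N_n$. Take $V_n$ from Lemma 4 with amplitude $m_0$, and choose $\Lambda$ so large that $U_n\ge\max(0,\sup V_n)$ on $\overline\Omega\cap\partial B$ for all $n$.

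Assume that the minimum $U_{\min}$ of $U_n$ on $\overline\Omega\cap\overline B\cap\{\delta\ge r_n\}$ is negative. By Lemma 1(d), it is attained inside $B$ at a point with $\delta=r_n$. By (8), $U_n-V_n\le U_{\min}$ at that point.

On the other hand, $U_n-V_n\ge U_{\min}$ where $\delta=R_n$, and $U_n-V_n\ge0$ on $\partial\Omega$ and on $\partial B$. So $U_n-V_n$ has an interior minimum in the layer. For large $n$ this contradicts Lemmas 4 and 1(d).

In both cases, $u_n\ge u[f]-3\tau$ outside $\mathcal N_n$ in a smaller ball on which $\beta\ge-\tau$. Finitely many such balls cover $\operatorname{supp}m$, and they cover $\mathcal N_n$ for large $n$. Therefore
$$(u[f]-3\tau-u[f+m\phi_n])_+\,1_{\Omega\setminus\mathcal N_n}\in W_0^{1,1}(\Omega).$$
Lemma 1(a) shows that this function vanishes. ∎

### 3.4. The classification

**Theorem 1.** Assume (i)–(iv).

**(A)** If $a$ is bounded and (1) has a Lipschitz weak solution $u$, then every PFNN sequence for $\varphi$ converges to $u$ in $W^{1,1}(\Omega)$.

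**(B)** If $\int^\infty\varepsilon^2\,ds/s<\infty$, then every PFNN sequence for $\varphi$ converges to $u[\varphi]$ in $L^1(\Omega)$. Moreover, $u[g_n]\to u[\varphi]$ locally uniformly.

**(C)** Otherwise, let $\psi$ be any Lipschitz function on $\partial\Omega$. For every $\tau>0$ there is a Lipschitz $g$, lying pointwise between $\varphi$ and $\psi$, with
$$\sigma\{g\ne\varphi\}\le\tau,\qquad|u[g]-u[\psi]|\le\tau\ \text{ a.e. on }\{\delta\ge\tau\}.\tag{15}$$
Consequently, some PFNN sequence for $\varphi$ converges to $u[\psi]$ in $L^1(\Omega)$.

A solution has to be assumed in (A), because a problem with bounded flux need not have one.

***Proof of (A).*** Put $\chi_r=(1-\delta/r)_+$. For Lipschitz $v$,
$$\limsup_{r\to0}\|\chi_rv\|_{W^{1,1}}\le C\|v\|_{L^1(\partial\Omega)}.$$
Since $P$ is Lipschitz, Lemma 2 applied to $u+\chi_r(g_n-u)$ gives $I[w_n]\le I[u]+o(1)$. Testing (1) with $(1-\chi_r)(w_n-u)$ shows that the first variation of $I$ at $u$ in the direction $w_n-u$ is $o(1)$. By convexity,
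$$\int_\Omega\Big(P(|\nabla w_n|)-P(|\nabla u|)-\rho(|\nabla u|)\nabla u\cdot\nabla(w_n-u)\Big)\to0.$$
The integrand is nonnegative. Since $P$ is strictly convex and $\nabla u$ is bounded, the integrand is at least $c_\tau|\nabla(w_n-u)|$ wherever $|\nabla(w_n-u)|\ge\tau$. So the gradients converge in $L^1$, and Friedrichs' inequality finishes the proof.

***Proof of (B).*** Write $u_n=u[g_n]$ and $u=u[\varphi]$. Since $\omega^x\ll\sigma$, the harmonic extensions of $g_n$ converge locally uniformly to that of $\varphi$.

Fix $\tau>0$. By Lemma 3, for every sufficiently small $r$ we have $|u_n-u|\le\tau$ on $\{r\le\delta\le2r\}$ once $n$ is large. Lemma 1(a) extends the bound to $\{\delta\ge r\}$. Thus $u_n\to u$ locally uniformly, and also in $L^1$ by boundedness.

It remains to estimate $z_n=w_n-u_n$. By Lemma 2, $e_n:=I[w_n]-I[u_n]\to0$. The Hessian of $P(|\xi|)$ is at least $|\xi|^{-1/2}$ for large $|\xi|$. Together with strict convexity on bounded sets, this gives
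$$P(|\xi|)+P(|\xi'|)-2P(|\xi+\xi'|/2)\ge\frac{c_\tau|\xi-\xi'|^2}{(1+|\xi|+|\xi'|)^{1/2}}\qquad\text{if }|\xi-\xi'|\ge\tau.$$
For $\xi=\nabla u_n$ and $\xi'=\nabla w_n$, the integral of the left side is at most $e_n$, by minimality of $u_n$.

Caccioppoli's inequality bounds the mean of $|\nabla u_n|$ on $B_{\delta(x)/4}(x)$ by $C/\delta(x)$. Hence $\int|\nabla u_n|^{1/2}\le C$. The Cauchy–Schwarz inequality now gives
$$\|\nabla z_n\|_{L^1}\le\tau|\Omega|+C_\tau e_n^{1/2}\big(1+\|\nabla z_n\|_{L^1}\big)^{1/2}.$$
So $z_n\to0$ in $W_0^{1,1}$.

***Proof of (C).*** Choose finitely many Lipschitz cutoffs $0\le\chi\le1$ on $\partial\Omega$, with disjoint supports each contained in a patch. Arrange that the sets $\{\chi=1\}$ cover all but measure $\tau/2$.

Consider data $\psi+\tau-F$ with $F>0$, starting from $F=\tau$. Let $-c$ be the weak-* limit of $\phi_n$. Fix $\lambda>0$ so small that $\lambda|\phi_n|\le1/2$ and
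$$\log(1-\lambda\phi_n)\ge\lambda c/2-\lambda(\phi_n+c).\tag{16}$$
Lemma 5 with $m=\lambda\chi F$ replaces $F$ by $F(1-\lambda\chi\phi_n(t))$. For large $n$, this lowers the solution on $\{\delta\ge\tau\}$ by as little as we please.

Repeat this step with indices $n_1,n_2,\dots$ and summable losses. By weak convergence, we can also require that $\phi_{n_j}(t)+c$ has inner product at most $2^{-j}$ in modulus with each of its predecessors in $L^2(\{\chi=1\})$. The sum of the first $k$ of these functions then has norm $O(\sqrt k)$. By (16), $F\to\infty$ in measure on $\{\chi=1\}$.

Treat the cutoffs in turn, stopping after finitely many steps for each and keeping the total loss below $\tau$. By Lemma 1(c), the function $g^-=\psi-F$ satisfies
$$g^-\le\psi,\qquad\sigma\{g^->\varphi\}\le\tau,\qquad u[g^-]\ge u[\psi]-2\tau\ \text{ on }\{\delta\ge\tau\}.$$
The same argument applied to $-u$ gives $g^+\ge\psi$ with the reversed inequalities.

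Put $g=\min(g^+,\max(g^-,\varphi))$. This function lies between $\varphi$ and $\psi$, and $g^-\le g\le g^+$. Comparison gives (15) with $2\tau$ in place of $\tau$.

Finally, take $\tau=1/n$ and a network $g_n$ within $1/n$ of $g$ on $\partial\Omega$. Then $g_n\to\varphi$ boundedly in $L^2(\partial\Omega)$, while $u[g_n]\to u[\psi]$ in $L^1(\Omega)$ by Lemma 1(c). Lemma 2 supplies the networks $f_n$. ∎

The same three classes decide Fatou's theorem. In the next statement, a *solution* is a continuous function of locally finite energy that minimizes the energy under compactly supported perturbations.

**Theorem 2.** Assume (ii) and (iii). Let $\Omega$ be the unit ball and $h=0$. In classes (A) and (B), every bounded solution has radial limits almost everywhere. In class (C), some bounded solution has radial limits only on a null set.

***Proof.*** In class (A), test the equation with $u\chi$, where the cutoffs $\chi$ increase to $1$ and $\int|\nabla\chi|\le C$. This gives $u\in W^{1,1}(\Omega)$, so $u$ has a limit along almost every radius.

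In class (B), apply Lemma 3 in concentric balls of radius $r\in[1/2,1)$. Its estimates are uniform in $r$. As $r\to1$, a subsequence of the harmonic extensions converges to a bounded harmonic function whose difference from $u$ tends to zero at the boundary. The classical Fatou theorem then applies.

In class (C), first note that $u[g]$ is continuous on $\overline\Omega$. Indeed, the barriers of Lemma 1(b) give a uniform modulus of continuity at the boundary, and comparison with translates carries it inside.

Start from $g_0=0$. Given $g_k$ with $|g_k|\le1$, put $u_k=u[g_k]$. Choose $r_k$, increasing to $1$, with $|u_k(r_k\xi)-g_k(\xi)|\le2^{-k}$ on the unit sphere. By (15) there is $g_{k+1}$ with $|g_{k+1}|\le1$ such that
$$\sigma\{g_{k+1}\ne(-1)^{k+1}\}\le2^{-k},\qquad|u_{k+1}-u_k|\le2^{-k}\ \text{ on }\overline B_{r_k}.$$
The $u_k$ converge locally uniformly to a function $u$ with $|u|\le1$. By the Borel–Cantelli lemma, $u(r_k\xi)-(-1)^k\to0$ for almost every $\xi$.

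To see that $u$ is a solution, take balls $D'\Subset D\Subset\Omega$ and a competitor $w$ equal to $u$ near $\partial D$. Take a smooth $\chi\ge0$ equal to $0$ on $D'$ and to $2$ near $\partial D$. For $0<\lambda\le1$, truncate $u_k$ between the functions $(1-\lambda)w\pm\lambda\chi$. For large $k$ this changes nothing near $\partial D$, so minimality and convexity give
$$\int_{D'}P(|\nabla u_k|)\le(1-\lambda)\int_DP(|\nabla w|)+\lambda\int_DP(|\nabla\chi|).$$
The choice $\lambda=1$, which needs no $w$, bounds the local energy. Now let $k\to\infty$, $\lambda\to0$ and $D'\uparrow D$, and use lower semicontinuity. ∎

## 4. Comparison with other methods and results

The convergence theorem of Sheng and Yang [1] covers laws of $p$-growth and takes the boundary networks to be best $L^2$ approximations of each width. Its proof uses this choice only to obtain $\|g_n-\varphi\|_{L^2}\to0$. Theorem 1(C) shows that this property is insufficient for the $p$-Laplacian with $p\ne2$, even for convergence in $L^1$. We do not decide what exact best approximations do, and we do not claim that a given optimizer finds the networks constructed here.

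For least-squares solvers of the Poisson equation, an $L^2$ boundary loss limits error control to $H^{1/2}$ [6]. For the $p$-Laplacian, Choi, Ko and Kwon [7] use a loss in the trace norm, and Au Yeung et al. [8] assume convergence in that norm. The functions $u[g]$ in (15) are uniformly bounded, have zero interior residual, and have arbitrarily small boundary error in every $L^r$ with $r<\infty$. Throughout class (C), those quantities therefore cannot certify accuracy.

The closest analytical results concern homogeneous equations. The failure of Fatou's theorem for the $p$-Laplacian is due to Wolff [9] and Lewis [10]. Llorente, Manfredi and Wu [11] found null sets of full $p$-harmonic measure in the half-plane, which is the prototype of (15). Akman, Lewis and Vogel treated the disc, flat boundaries of higher codimension and certain related operators [12, 13]. Fatou's theorem for bounded flux is also known [14]. To our knowledge, the new results are the square-integral criterion in both directions, the sharpness of bounded flux, and the resulting classification.

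Several ideas in the proof have earlier sources.

- Gap series built on a profile with a shifted mean come from [9]. Such shifts also occur in the homogenization of boundary data [25].
- The kernel $r^{-\alpha}\cos\theta$ is used in [13, 21].
- Suprema over balls of variable radius come from Caffarelli [22].
- Dividing a test function by a coefficient is a device of the linear theory [24].
- A square-Dini condition governs the absolute continuity of elliptic measure for linear equations [23]. There the coefficients of a counterexample can be chosen freely, whereas here they must be generated by the gradient of the solution.

## 5. Examples

Table 1 applies the criterion. Only the behavior of the flux for large $s$ matters, so regularizing a law near zero gradient never changes its class.

**Table 1.** Classification of some diffusion laws.

| Law | Flux $a(s)$ for large $s$ | Class | Boundary fit reliable |
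|---|---|---|---|
| Minimal surface | $s/\sqrt{1+s^2}$ | (A) | yes |
| Nearly linear growth | $\operatorname{arsinh}s$ or $\log\log s$ | (C2) | no |
| $p$-Laplace, $1<p<2$ | $s^{p-1}$ | (C2) | no |
| Laplace and logarithmic corrections | $s\log^\gamma s$, $\gamma\in\mathbb R$ | (B) | yes |
| Below the threshold | $s\exp(\pm\log^\gamma s)$, $0<\gamma<1/2$ | (B) | yes |
| At or above the threshold | $s\exp(\pm\log^\gamma s)$, $1/2\le\gamma<1$ | (C3) | no |
| $p$-Laplace, $p>2$ | $s^{p-1}$ | (C1) | no |
| Exponential growth | $se^{s^2}$ | (C1) | no |

Among the laws tested in [1], the minimal surface law is in class (A), while the power laws with $p=1.2,\ 3.6,\ 4$ and $4.8$ are in class (C). The accuracy reported for these power laws must therefore rest on properties of the trained networks beyond a small boundary loss.

## 6. Conclusion

Among non-oscillating laws, a mean-square boundary fit followed by energy minimization is reliable exactly when the flux is bounded or $\int^\infty(p(s)-2)^2\,ds/s<\infty$. The same condition characterizes Fatou's theorem. Outside these two classes, changing the data on an arbitrarily small set can reproduce the solution for any other Lipschitz data. Mixed boundary conditions, oscillating laws and the networks selected by gradient training are not covered here.

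## References

1. H. Sheng, C. Yang, PFNN: A penalty-free neural network method for solving a class of second-order boundary-value problems on complex geometries, arXiv:2004.06490.
2. I. Lagaris, A. Likas, D. Fotiadis, Artificial neural networks for solving ordinary and partial differential equations, IEEE Trans. Neural Netw. 9 (1998).
3. J. Berg, K. Nyström, A unified deep artificial neural network approach to partial differential equations in complex geometries, Neurocomputing 317 (2018).
4. M. Raissi, P. Perdikaris, G. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019).
5. W. E, B. Yu, The Deep Ritz method, Commun. Math. Stat. 6 (2018).
6. J. Müller, M. Zeinhofer, Notes on exact boundary values in residual minimisation, Mathematical and Scientific Machine Learning (2022).
7. K. Choi, S. Ko, D. Kwon, Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation, arXiv:2608.24205.
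8. T. S. Au Yeung, K. C. Cheung, H. Potgieter, S. Ruuth, S. See, Deep-learning solvers and surrogates for infinity and $p$-Laplace problems, arXiv:2609.30809.
9. T. Wolff, Gap series constructions for the $p$-Laplacian, J. Anal. Math. 102 (2007).
10. J. Lewis, Note on a theorem of Wolff, in: Holomorphic Functions and Moduli I, Springer, 1988.
11. J. Llorente, J. Manfredi, J.-M. Wu, $p$-Harmonic measure is not additive on null sets, Ann. Sc. Norm. Super. Pisa (5) 4 (2005).
12. M. Akman, J. Lewis, A. Vogel, On a theorem of Wolff revisited, J. Anal. Math. 146 (2022).
13. M. Akman, J. Lewis, A. Vogel, Failure of Fatou type theorems for solutions to PDE of $p$-Laplace type in domains with flat boundaries, arXiv:2109.04952.
14. J. Espinar, H. Rosenberg, Fatou's theorem and minimal graphs, arXiv:0903.2684.
15. G. H. Hardy, Orders of Infinity, Cambridge University Press, 1910.
16. K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Netw. 4 (1991).
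17. I. Ekeland, R. Temam, Convex Analysis and Variational Problems, North-Holland, 1976, Chapter X.
18. B. Dahlberg, Estimates of harmonic measure, Arch. Ration. Mech. Anal. 65 (1977).
19. D. Jerison, C. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, J. Funct. Anal. 130 (1995).
20. G. Lieberman, The natural generalization of the natural conditions of Ladyzhenskaya and Ural'tseva for elliptic equations, Comm. Partial Differential Equations 16 (1991).
21. J. Llorente, J. Manfredi, W. Troy, J.-M. Wu, On $p$-harmonic measures in half spaces, arXiv:1807.10367.
22. L. Caffarelli, A Harnack inequality approach to the regularity of free boundaries, Part I, Rev. Mat. Iberoam. 3 (1987).
23. E. Fabes, D. Jerison, C. Kenig, Necessary and sufficient conditions for absolute continuity of elliptic-harmonic measure, Ann. of Math. 119 (1984).
24. C. Kenig, J. Pipher, The Dirichlet problem for elliptic equations with drift terms, Publ. Mat. 45 (2001).
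25. W. Feldman, Homogenization of the oscillating Dirichlet boundary condition in general domains, arXiv:1303.1854.
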